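\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathcal I}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Removing the Price of Leverage in Outlier-Resistant Regression: Polynomial-Time Algorithms and Sharp Risk Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Efficient estimators for sparse regression with outliers reach the minimax rate only up to a factor that grows with the leverage and collinearity of the design. In the main theorem of She, Wang and Shen, this factor is the over-selection ratio $\vartheta$. For Gaussian regression we remove it from the leading term, in polynomial time and under a quadratically weaker design condition. With $s$ relevant predictors out of $p$ and $o$ outliers among $n$ samples, the leading term of our finite-sample risk bound is $2\sigma^2\{s\log(ep/s)+o\log(en/o)\}$. The remainder depends only logarithmically on the spectral norm of the design. The method screens at a low threshold and exploits the randomness of the false positives to split the survivors into nearly orthogonal groups. A lower bound matches the leading term on every admissible design. A low-degree calculation indicates that the dependence on the spectral norm is computationally necessary.
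\end{abstract}

\section{Introduction}\label{sec:intro}

Regression data often contain a few grossly wrong responses. A standard description is the mean-shift model \citep{SO}
\begin{equation}\label{model}
y=\mu^*+\epsilon,\qquad \mu^*=X\beta^*+\gamma^*,\qquad \|\beta^*\|_0\le s,\quad \|\gamma^*\|_0\le o,
\end{equation}
where $X\in\mathbb R^{n\times p}$ is fixed, $\epsilon\sim N(0,\sigma^2I)$, and the nonzero entries of $\gamma^*$ are arbitrary. The benchmark for estimating $\mu^*$ is $\sigma^2P$, where
\[
P=s\log(ep/s)+o\log(en/o).
\]
This paper asks how much of that accuracy must be given up to obtain an efficient algorithm.

The main result of \citet[Theorem 4]{SWS}, hereafter SWS, concerns \emph{A-estimators}. These are the fixed points of quantile thresholding when $\vartheta s$ predictors and $\vartheta o$ outliers are retained. Their inverse stepsize $\rho$ is taken above the largest $2\vartheta s$-sparse eigenvalue of $X^TX$. For the squared loss, the theorem assumes that for some $\delta\in(0,2)$,
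\begin{equation}\label{swscond}
\|X\beta+\gamma\|^2\ge\frac{\rho\|\beta\|^2+\|\gamma\|^2}{(2-\delta)\sqrt\vartheta}\quad\text{if }\|\beta\|_0\le(1+\vartheta)s,\ \|\gamma\|_0\le(1+\vartheta)o,
\end{equation}
and concludes that
\begin{equation}\label{swsrate}
\EE\|\hat\mu-\mu^*\|^2\lesssim\frac{\sigma^2}{\delta^2}\Big\{\vartheta s\log\frac{ep}{\vartheta s}+\vartheta o\log\frac{en}{\vartheta o}+1\Big\}.
\end{equation}
High leverage or strong collinearity forces a large $\vartheta$, which then multiplies the whole rate. Exhaustive search does not pay this price (SWS, Theorem A.2).

A similar factor appears in the guarantees of other efficient methods. This includes later thresholding algorithms \citep{LB,SSB}, the lasso and Slope \citep{BLT}, and their robust versions \citep{DT,Thompson,MNW}. \citet{Bellec} proved that the lasso really incurs the factor. There is also complexity-theoretic evidence of a price for conditioning, when the output must be exactly sparse \citep{ZWJ} or when the response is worst-case \citep{LMW}.

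The sharp constant $2$ is classical for orthogonal designs \citep{DJ}. Efficient estimators are known to attain it for isotropic Gaussian designs and other asymptotically isometric ones \citep{SC,Bellec,Ndaoud}; see \citet{GGWM} for a review. In these settings the price vanishes by assumption. Another line of work treats correlation directly. \citet{JZZ} screen the variables and split the survivors into connected components, for variable selection with a sparse Gram matrix and a random support. \citet{BRGZ} cluster the predictors, and \citet{KKMR23} correct for a few outlying eigenvalues. To our knowledge, no published polynomial-time estimator removes the factor for general correlated designs and worst-case supports.

We make three contributions. a) We construct a polynomial-time estimator whose risk has leading term $2\sigma^2P$, with $\vartheta$ entering only a remainder. The denominator $(2-\delta)\sqrt\vartheta$ in \eqref{swscond} is also relaxed to $1+\vartheta$. b) We show that the leading term is optimal on every such design. In the classical case of an unrestricted $\beta^*$, the resulting estimator is asymptotically minimax, constant included, whenever $o/n\to0$ and $\vartheta$ is fixed. c) For well-spread designs with $p>n$, the remainder grows like $\log(p/n)$. We give low-degree evidence that efficient methods cannot avoid such a term.

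Our results concern the squared loss and Gaussian noise of known variance. SWS also treat other smooth losses and sub-Gaussian noise, and we do not improve their theorem in those cases. Our estimator is randomized, is not an A-estimator, and need not be exactly $(s,o)$-sparse.

Section \ref{sec:alg} describes the algorithm, Section \ref{sec:theory} gives its risk bounds, and Section \ref{sec:lower} gives the lower bounds. All proofs are in the appendix.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms. Set
\[
A=[X/\sqrt\rho,\ I],\qquad \theta^*=(\sqrt\rho\,\beta^*,\gamma^*),\qquad G=A^TA,
\]
so that $\mu^*=A\theta^*$. The column indices form two parts $\I_1,\I_2$, with sparsity levels $k_1=s$ and $k_2=o$. A part with $k_a=0$ is deleted. Let $N$ be the number of remaining columns, and let $k=s+o\ge1$. Define
\[
L=\log(eN/k),\qquad L_j=\log(e|\I_a|/k_a)\ \ (j\in\I_a),\qquad \Omega(\theta)=\sum_a\|\theta_{\I_a}\|_1/\sqrt{k_a}.
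\]
Let $\Lambda=\Lambda_1=\max(1,\|X\|^2/\rho)$ and $\Lambda_2=1$, with $\Lambda=1$ if $s=0$. Put $\kappa=1+\vartheta$ and $J=s\log(e\Lambda)+o$. An index set as a subscript selects columns of a matrix, or restricts a vector (padded with zeros when needed). The constants in $C$ and $\lesssim$ are universal.

\section{Progressive Screening and Grouping}\label{sec:alg}

A penalty large enough to remove almost all null variables biases the active ones, and correlation amplifies this bias. A much smaller penalty has little bias but leaves many false positives. These false positives are random, however. A sparse random set of columns of a bounded matrix is nearly orthogonal, apart from small clusters. We can therefore isolate the correlated survivors first, and apply the large threshold only to nearly orthogonal groups.

Rescale so that $\sigma=1$. Given an accuracy parameter $\alpha\in(0,1/2]$, set
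\begin{gather*}
\varsigma=2/\sqrt\alpha,\qquad \nu=(\alpha/\kappa)^3,\qquad \omega=\varsigma/\sqrt\nu,\qquad M=\lceil64\Lambda L/(\alpha\nu)\rceil,\\
\lambda_0=120\,\varsigma\sqrt P,\qquad \lambda=120\,\varsigma\sqrt{\nu\kappa P+J/\nu},\qquad \tau=16\sqrt{\log M}.
\end{gather*}
The numerical constants and exponents are chosen for ease of proof, not for practical use.

\subsection{Screening at a low threshold}

\noindent\textbf{Step 1 (splitting).} We use Gaussian data splitting \citep{RY}. Let $\sigma_0=\dots=\sigma_3=\varsigma$ and $\sigma_4^2=1/(1-\alpha)$, so that $\sum_m\sigma_m^{-2}=1$. Draw independent $z_m\sim N(0,\sigma_m^2I)$ and put
\[
y^{(m)}=y+z_m-\sum_{l=0}^4\sigma_l^{-2}z_l.
\]
Computing covariances shows that the $y^{(m)}\sim N(\mu^*,\sigma_m^2I)$ are independent.

\medskip\noindent\textbf{Step 2 (screening).} Compute a lasso pilot and an elastic net \citep{ZH} centered at it:
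\begin{align*}
\theta^0&\in\argmin_\theta\ \tfrac12\|y^{(0)}-A\theta\|^2+\lambda_0\Omega(\theta),\\
\Phi(v)&=\argmin_\theta\ \tfrac12\|v-A\theta\|^2+\tfrac\nu2\|\theta-\theta^0\|^2+\lambda\Omega(\theta).
\end{align*}
For $m=1,2,3$ let $T_m=\{j:|\Phi_j(y^{(m)})|>2\omega\tau\}$. Let $T=T_1\cap T_2\cap T_3$.

\subsection{Grouping and thresholding}

\noindent\textbf{Step 3 (grouping).} Join $i\ne j$ by an edge if $|G_{ij}|>M^{-27}$, and find the connected components of $T_1$. Let $\Gamma$ be the principal submatrix of $G$ on $T_1$, with every entry whose two indices lie in the same component set to zero. Define the heavy set
\[
\mathcal H=\{i\in T_1:\|\Gamma_i\|^2>M^{-25}\}.
\]
Start from $U=(T_1\cap T_2)\setminus\mathcal H$, and repeat the following while $|U|>k$.
\begin{itemize}
\item Find a diagonal $\Delta\succeq\Gamma_U^T\Gamma_U$ whose trace is within $M^{-4}|U|$ of the minimum.
\item If $\operatorname{tr}\Delta>M^{-3}|U|$, stop. Otherwise remove from $U$ the $\lceil|U|/2\rceil$ indices with the smallest $\Delta_{ii}$.
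\end{itemize}
Call the final set $U^*$. Merge all components that meet $\mathcal H\cup U^*$ into one. The \emph{groups} are the nonempty intersections of the resulting sets with $T$.

The components handle strong pairwise correlations, as in \citet{JZZ}. The loop finds collinearity built from many weak correlations, which the graph does not see. Its basic step is the column selection method of \citet{Tropp}, which goes back to work of Bourgain, Kashin and Tzafriri.

\medskip\noindent\textbf{Step 4 (thresholding).} Let $K=A_T^TA_T+\nu I$. Let $D$ be its block-diagonal part, with one block $D_B$ for each group $B$. Compute $\check\theta=K^{-1}(A_T^Ty^{(4)}+\nu\theta^0_T)$, and set
\[
\hat\theta_B=\Big(1-\frac{t_B}{\|D_B^{1/2}\check\theta_B\|}\Big)_+\check\theta_B,\qquad t_B=\frac{\sqrt{|B|}+\sqrt{2L_B}}{1-\alpha},\qquad L_B=\min_{j\in B}L_j.
\]
Put $\hat\theta_{T^c}=0$ and $\hat\mu=A\hat\theta$.

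\medskip
When outliers dominate or $\Lambda$ is very large, a shorter procedure has the better guarantee. Define
\[
R_1=(s+o)\log(e\Lambda L),\qquad R_2=s\log(ep/s)+o,\qquad R=\min(R_1,R_2).
\]
If $R_2<R_1$, replace Steps 3 and 4 as follows. Let $\hat\theta_{\I_1}$ keep the $s$ entries of $\Phi(y^{(1)})_{\I_1}$ largest in magnitude. Let $\hat\theta_{\I_2}$ be $y^{(4)}-A\hat\theta_{\I_1}$, soft-thresholded at $\sigma_4\sqrt{2\log(en/o)}$.

The algorithm solves four convex quadratic programs and at most $2L$ semidefinite programs, so it runs in polynomial time. As usual, we work with real arithmetic and treat the quadratic programs as solved exactly.

\section{Statistical Accuracy}\label{sec:theory}

Let $\vartheta\ge1$, with $\vartheta s$ and $\vartheta o$ integers. Our regularity condition is
\begin{equation}\label{cond}
\begin{aligned}
\|X\beta\|^2&\le\rho\|\beta\|^2&&\text{if }\|\beta\|_0\le\vartheta s,\\
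\|X\beta+\gamma\|^2&\ge\frac{\rho\|\beta\|^2+\|\gamma\|^2}{1+\vartheta}&&\text{if }\|\beta\|_0\le(1+\vartheta)s,\ \|\gamma\|_0\le(1+\vartheta)o.
\end{aligned}
\end{equation}
Since $2\sqrt\vartheta\le1+\vartheta$, it follows from \eqref{swscond} and the stepsize choice of SWS.

\begin{thm}\label{thm:main}
Assume \eqref{model} and \eqref{cond}. For every $\alpha\in(0,1/2]$, the estimator of Section \ref{sec:alg} satisfies
\begin{equation}\label{main}
\EE\|\hat\mu-\mu^*\|^2\le(2+C\alpha)\,\sigma^2\Big\{s\log\frac{ep}{s}+o\log\frac{en}{o}\Big\}+C\Big(\frac\vartheta\alpha\Big)^6\sigma^2R.
\end{equation}
\end{thm}

Nothing is assumed about the locations or sizes of the nonzero parameters. Because $R\le P$, the bound always recovers the order of \eqref{swsrate} for fixed $\vartheta$. If $\vartheta^6R/P\to0$, letting $\alpha\to0$ slowly makes the bound asymptotic to $2\sigma^2P$. For fixed $\vartheta$, this happens in each of the following regimes.
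\begin{itemize}
\item $p\asymp n$, $\Lambda$ is bounded, and $(s+o)/n\to0$.
\item $\log p\asymp\log n\gg\log(e\Lambda)$, with $s\le p^{1-c}$ and $o\le n^{1-c}$ for some $c>0$.
\item $o/n\to0$ and $s\log(ep/s)\ll o\log(en/o)$, with no further restriction on $p$ or $\Lambda$.
\end{itemize}

\begin{remark}
The factor $\vartheta$ in \eqref{swsrate} is not an artifact of its proof. If $s=0$, the A-estimator keeps the $\vartheta o$ responses largest in magnitude. For $\gamma^*$ near zero, its risk is then asymptotic to $2\vartheta\sigma^2o\log(n/o)$ as $o/n\to0$. On the other hand, \eqref{main} is not useful when $\vartheta^6R\gg\vartheta P$. There the pilot with $\alpha=1/2$ already has risk $\lesssim\vartheta\sigma^2P$ (Lemma \ref{lem:pilot}).
\end{remark}

Next consider classical robust regression, where $\beta^*$ is unrestricted. Let $H$ be the hat matrix of $X$, and let $r$ be its rank. Here the spectral norm plays no role.

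\begin{cor}\label{cor:dense}
Let $o\ge1$, and suppose $\|H\gamma\|^2\le\frac{\vartheta}{1+\vartheta}\|\gamma\|^2$ whenever $\|\gamma\|_0\le(1+\vartheta)o$. There is a polynomial-time estimator such that, for all $\beta^*\in\mathbb R^p$ and $\|\gamma^*\|_0\le o$,
\[
\EE\|\hat\mu-\mu^*\|^2\le\sigma^2\Big\{r+(2+C\alpha)\,o\log\frac{en}{o}+C\Big(\frac\vartheta\alpha\Big)^6o\log\Big(e\log\frac{en}o\Big)\Big\}.
\]
If $\vartheta$ is fixed, $o/n\to0$, and $\alpha\to0$ slowly, then its maximum risk and the minimax risk are both asymptotic to $\sigma^2\{r+2o\log(n/o)\}$.
\end{cor}

Thus sets of observations may have joint leverage as high as $\vartheta/(1+\vartheta)$ at no first-order cost. The sparsity levels need not be known either.

\begin{cor}\label{cor:adapt}
Given $\sigma,\vartheta,\rho,\alpha$, a single polynomial-time estimator satisfies \eqref{main} for every pair $(s,o)\ne(0,0)$ at which \eqref{cond} holds.
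\end{cor}

\section{Minimax and Computational Lower Bounds}\label{sec:lower}

We first confirm that unlimited computation cannot improve the leading term. The bound holds for each individual design, and uses the familiar prior with one spike per cell of coordinates.

\begin{thm}\label{thm:lower}
Under \eqref{cond}, for every $\alpha\in(0,1/2]$,
\[
\inf_{\hat\mu}\ \sup_{\|\beta^*\|_0\le s,\,\|\gamma^*\|_0\le o}\EE\|\hat\mu-\mu^*\|^2\ge(2-4\alpha)\sigma^2P-C\alpha^{-2}\log(\kappa/\alpha)\,\sigma^2R.
\]
\end{thm}

For well-spread designs with $p>n$, $\Lambda$ is of order $p/n$. The term $s\log\Lambda$ is then no longer negligible when $p\ge n^{1+\chi}$ for a fixed $\chi>0$. The next result suggests that this boundary is real. It uses the low-degree framework \citep{KWB} and a negatively spiked covariance, a source of hard regression instances that we take from \citet{BDT} and \citet{KKMR24}.

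\begin{thm}\label{thm:lowdeg}
Fix an integer $\vartheta\ge1$ and $\chi\in(0,1]$. Let $p=\lceil n^{1+\chi}\rceil$, $s=\lceil n^{1/2+\chi/4}\rceil$ and $o=0$. There are laws $\PP_n,\mathbb Q_n$ of $(X,y)$ and numbers $\eta_n\to0$ with the following properties.

(i) Every $f(X,y)\in L^2(\mathbb Q_n)$ that is a polynomial in $X$ of degree at most $n^{\chi/2}$ satisfies $|\EE_{\PP_n}f-\EE_{\mathbb Q_n}f|\le\eta_n(\operatorname{Var}_{\mathbb Q_n}f)^{1/2}$.

(ii) Suppose an estimator has maximum risk at most $10^{-5}\sigma^2\vartheta s\log(p/n)$ on every design satisfying \eqref{cond} with $\rho=1.2n$ and $\Lambda\le p/n$. Then one call to it gives a test of $\PP_n$ against $\mathbb Q_n$ whose error probabilities sum to at most $0.02$ for large $n$.
\end{thm}

Part (i) is customary evidence, though not a proof, that no efficient test exists. When $\vartheta$ is large relative to $1/\chi$, an estimator with risk near $2\sigma^2P$ would meet the requirement in (ii). So the evidence is against any efficient analogue of Theorem \ref{thm:main} without the term $\log\Lambda$.

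\section{Summary}

For Gaussian mean-shift regression, we replaced the design-dependent factor in the main theorem of SWS by the optimal constant $2$, up to an explicit remainder. The estimator runs in polynomial time and needs a weaker regularity condition. Leverage and collinearity now multiply $\log(e\Lambda L)$ rather than the logarithms in the minimax rate. The best power of $\vartheta$ in the remainder, a version with practical constants, and extensions to other losses remain open.

\appendix
\numberwithin{equation}{section}
\section{Proofs}

We take $\sigma=1$ unless stated otherwise. Enlarge the support of $\theta^*$ to a set $S$ with $|S\cap\I_a|=k_a$. By \eqref{cond}, we have $1/\kappa\le\|A_j\|^2\le1$, $\|A_S\|^2\le2$ and $\Lambda\le\lceil p/s\rceil$ if $s\ge1$. In particular $J\lesssim R$.

We use Gaussian concentration \citep{BLM}. A $1$-Lipschitz function of a standard Gaussian vector has variance at most one, and exceeds its mean, or its median, by $t$ with probability at most $e^{-t^2/2}$. Integrating the tail gives
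\begin{equation}\label{tail}
\PP(Y>t)\le ce^{-t^2/2}\ \ (t\ge0)\quad\Longrightarrow\quad\EE(Y-\sqrt{2x})_+^2\le2ce^{-x}.
\end{equation}
Note also that $\sum_{j\in\I_a}e^{-L_j}=k_a/e$ and $\sum_{j\in S}L_j=P$.

\subsection{Proof of Theorem \ref{thm:main}}

The proof rests on four lemmas, which are proved at the end of this subsection.

\begin{lemma}\label{lem:cone}
For every $h\in\mathbb R^N$,
\[
\Omega(h_S)\le5\sqrt\kappa\|Ah\|+0.85\,\Omega(h_{S^c}),\qquad \|h\|\le3\sqrt\kappa\|Ah\|+2\,\Omega(h_{S^c}).
\]
\end{lemma}

\begin{lemma}\label{lem:pilot}
The pilot error $d=\theta^0-\theta^*$ satisfies $\EE\|Ad\|^2\lesssim\kappa P/\alpha$ and $\EE\|d\|^4\lesssim(\kappa^2P/\alpha)^2$.
\end{lemma}

\begin{lemma}\label{lem:screen}
Conditionally on $\theta^0$, we can write $\Phi(y^{(m)})=\theta^*+b+\omega\zeta^{(m)}$ for $m=1,2,3$. Here $b$ is nonrandom, and the $\zeta^{(m)}$ are independent, centered, $1$-Lipschitz images of standard Gaussian vectors. Moreover,
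\[
\EE\|b\|^2\lesssim\alpha^2P+(\kappa/\alpha)^5J.
\]
\end{lemma}

\begin{lemma}\label{lem:group}
We always have $\|K-D\|\le\alpha\nu$. The total size $Z$ of the groups that meet $S$ satisfies $\EE Z\le2k+2\EE\|b\|^2$.
\end{lemma}

Suppose first that $R_1\le R_2$, and condition on $y^{(0)},\dots,y^{(3)}$. Since $D\succeq\nu I$, Lemma \ref{lem:group} gives $(1-\alpha)D\preceq K\preceq(1+\alpha)D$. Write
\[
D^{1/2}\check\theta=D^{1/2}\theta_T^*+D^{1/2}f+w,
\]
where
\[
f=K^{-1}(A_T^TA\theta^*_{T^c}+\nu d_T),\qquad w=D^{1/2}K^{-1}A_T^T(y^{(4)}-\mu^*).
\]
The vector $w$ is centered Gaussian, with covariance at most $\sigma_4^2D^{1/2}K^{-1}D^{1/2}\preceq(1-\alpha)^{-2}I$. The vector $f$ is the least squares coefficient of $(A\theta^*_{T^c},\sqrt\nu d_T)$ on the matrix obtained by stacking $A_T$ and $\sqrt\nu I$. Hence
\[
(1-\alpha)\|D^{1/2}f\|^2\le f^TKf\le2\|\theta^*_{T^c}\|^2+\nu\|d\|^2.
\]

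Now $D^{1/2}\hat\theta_T$ is the group soft-thresholding of $D^{1/2}\check\theta$. This map is nonexpansive, so dropping $f$ changes it by at most $\|D^{1/2}f\|$. Consider its error when $f=0$. On a group meeting $S$, the error is at most $t_B+\|w_B\|$, whose root mean square is at most $(2\sqrt{|B|}+\sqrt{2L_B})/(1-\alpha)$. The $L_B$ of these groups sum to at most $P$. On any other group the error is $(\|w_B\|-t_B)_+$. By concentration and \eqref{tail}, its mean square is at most $2e^{-L_B}/(1-\alpha)^2$, and these bounds sum to at most $k/(1-\alpha)^2$. So the total root mean square error with $f=0$ is at most $(\sqrt{2P}+2\sqrt Z+\sqrt k)/(1-\alpha)$.

We also have
\[
\|\hat\mu-\mu^*\|\le\sqrt{1+\alpha}\,\|D^{1/2}(\hat\theta_T-\theta_T^*)\|+\sqrt2\,\|\theta^*_{T^c}\|.
\]
Removing the conditioning and applying Minkowski's inequality yields
\begin{equation}\label{assemble}
\big(\EE\|\hat\mu-\mu^*\|^2\big)^{1/2}\le(1+C\alpha)\sqrt{2P}+C\big(k+\EE Z+\EE\|\theta^*_{T^c}\|^2+\nu\EE\|d\|^2\big)^{1/2}.
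\end{equation}
If $j\in S\setminus T$, then $|\theta_j^*|\le2\omega\tau+|b_j|+\omega\max_m|\zeta_j^{(m)}|$. Therefore $\EE\|\theta^*_{T^c}\|^2\lesssim\omega^2\tau^2k+\EE\|b\|^2$, and
\[
\omega^2\tau^2k\lesssim\kappa^3\alpha^{-4}k\log M\lesssim(\kappa/\alpha)^5R_1.
\]
Lemma \ref{lem:pilot} gives $\nu\EE\|d\|^2\lesssim\alpha^2P$. By Lemmas \ref{lem:screen} and \ref{lem:group}, the last bracket in \eqref{assemble} is thus $\lesssim\alpha^2P+(\kappa/\alpha)^5R_1$. Squaring, and using $(u+v)^2\le(1+\alpha)u^2+2v^2/\alpha$ and $\kappa\le2\vartheta$, proves \eqref{main}.

Now suppose $R_2<R_1$. Best $s$-term approximation gives
\[
\|(\hat\theta-\theta^*)_{\I_1}\|\le2\max_{U\subset\I_1,\,|U|\le2s}\|(b+\omega\zeta^{(1)})_U\|.
\]
Splitting each $|\zeta_j^{(1)}|$ at $\sqrt{2L_j}$ and using \eqref{tail} shows that $\EE\max_U\|\zeta_U^{(1)}\|^2\lesssim s\log(ep/s)$. The vector $(\hat\theta-\theta^*)_{\I_1}$ is $2s$-sparse, so $u=A(\hat\theta-\theta^*)_{\I_1}$ satisfies $\EE\|u\|^2\lesssim\alpha^2P+(\kappa/\alpha)^5R_2$.

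Let $\tilde\gamma$ be the soft-thresholding of $y^{(4)}-X\beta^*$ at the level used by the algorithm. The argument for groups, applied to single coordinates, gives
\[
\big(\EE\|\tilde\gamma-\gamma^*\|^2\big)^{1/2}\le\sigma_4\big\{\sqrt{2o\log(en/o)}+2\sqrt o\big\}.
\]
By nonexpansiveness, $\|\hat\mu-\mu^*\|\le2\|u\|+\|\tilde\gamma-\gamma^*\|$. Squaring as before completes the proof. \qed

\paragraph{Proof of Lemma \ref{lem:cone}}
We adapt the polytope argument of \citet{CZ} to two parts. Let $\eta_a=\|h_{\I_a\setminus S}\|_1/(\vartheta k_a)$. Let $u$ be the restriction of $h$ to $S$ together with those $j\in\I_a\setminus S$ for which $|h_j|>\eta_a$. Say there are $m_a\le\vartheta k_a$ of the latter. The rest, $t=h-u=\sum_at_a$, satisfies
\[
\|t_a\|_\infty\le\eta_a,\qquad \|t_a\|_1\le(\vartheta k_a-m_a)\eta_a.
\]
On the support of $t_a$, these constraints define a polytope whose vertices have entries in $\{0,\pm\eta_a\}$, at most $\vartheta k_a-m_a$ of them nonzero. So $t_a=\EE t_a'$ for independent random vertices $t_a'$. Their sum $t'$ satisfies $\|t'\|^2\le\Omega(h_{S^c})^2/\vartheta$.

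Apply the lower bound in \eqref{cond} to $u+0.6t'$, and use $\|At_a'\|\le\|t_a'\|$:
\begin{align*}
\kappa^{-1}\big(\|u\|^2+0.36\,\EE\|t'\|^2\big)&\le\|Ah-0.4At\|^2+0.36\sum_a\big(\EE\|At_a'\|^2-\|At_a\|^2\big)\\
&\le9\|Ah\|^2+0.36\,\EE\|t'\|^2.
\end{align*}
The second step uses $\|Ah-0.4At\|^2\le9\|Ah\|^2+0.18\|At\|^2$ and $\|At\|^2\le2\sum_a\|At_a\|^2$. Since $\kappa-1=\vartheta$, we get $\|u\|\le3\sqrt\kappa\|Ah\|+0.6\,\Omega(h_{S^c})$. Both claims follow, because $\Omega(h_S)\le\sqrt2\|u\|$ and $\|t\|\le\Omega(h_{S^c})$. \qed

\paragraph{Proof of Lemma \ref{lem:pilot}}
We use the median argument of \citet{BLT}. Let $\epsilon'=y^{(0)}-\mu^*$ and
\[
Y_0=\sup\{\ip{\epsilon'}{Ah}-0.05\lambda_0\Omega(h):\|Ah\|\le1\}\ge0.
\]
This is $1$-Lipschitz in $\epsilon'$. By homogeneity, $\ip{\epsilon'}{Ah}\le0.05\lambda_0\Omega(h)+Y_0\|Ah\|$ for all $h$.

Put $Y_1^2=\sum_j(|A_j^T\epsilon'|-\varsigma\sqrt{2L_j})_+^2$. Then $\EE Y_1^2\le\varsigma^2k$ by \eqref{tail}, and
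\[
\ip{\epsilon'}{Ah}\le\varsigma\sqrt{2P}\,\Omega(h)+Y_1\|h\|.
\]
With probability at least $3/4$ we have $Y_1\le2\varsigma\sqrt k$. On that event, Lemma \ref{lem:cone} gives $Y_0\le6\varsigma\sqrt{\kappa k}$. By concentration about the median, $Y=Y_0+6\sqrt\kappa\lambda_0$ satisfies $\EE Y^8\lesssim(\sqrt\kappa\lambda_0)^8$.

Optimality of $\theta^0$ gives $\frac12\|Ad\|^2\le Y_0\|Ad\|+1.05\lambda_0\Omega(d_S)-0.95\lambda_0\Omega(d_{S^c})$. By Lemma \ref{lem:cone},
\[
\tfrac12\|Ad\|^2+0.05\lambda_0\Omega(d_{S^c})\le Y\|Ad\|.
\]
Thus $\|Ad\|\le2Y$ and $\Omega(d_{S^c})\lesssim Y^2/\lambda_0$. Lemma \ref{lem:cone} then gives $\|d\|\lesssim Y^2/\lambda_0$, and both claims follow. \qed

\paragraph{Proof of Lemma \ref{lem:screen}}
Condition on $\theta^0$. For $u=\Phi(v)-\Phi(v')$, monotonicity of the subdifferential gives
\begin{equation}\label{mono}
\|Au\|^2+\nu\|u\|^2\le\ip{v-v'}{Au}.
\end{equation}
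Hence $\Phi$ is $1/(2\sqrt\nu)$-Lipschitz, and $v\mapsto v-A\Phi(v)$ is $1$-Lipschitz. This proves the representation, with $b=\EE\Phi(y^{(1)})-\theta^*$.

To bound $b$, we subtract a fit to pure noise. Let $\epsilon'=y^{(1)}-\mu^*$ and
\[
\xi=\argmin_\theta\ \tfrac12\|\epsilon'-A\theta\|^2+\tfrac\nu2\|\theta\|^2+\lambda\Omega(\theta),\qquad z=A^T(\epsilon'-A\xi).
\]
Put $h=\Phi(y^{(1)})-\theta^*-\xi$. Both $\xi$ and $z$ are odd in $\epsilon'$, so $\EE z=0$ and $\EE h=b$. Inequality \eqref{mono} also applies to $\xi$. Hence each $z_j$ is $1$-Lipschitz in $\epsilon'$, and $h$ is $\nu^{-1/2}$-Lipschitz.

Let $\lambda_j=\lambda/\sqrt{k_a}$ for $j\in\I_a$, and let $W=\{j\notin S:|z_j|>0.05\lambda_j\}$. For $j\in\I_a$,
\begin{equation}\label{Wprob}
\PP(j\in W)\le2\exp\{-18\log(e\Lambda_a)/\nu\}\le\nu/\Lambda_a.
\end{equation}
The optimality conditions for $\xi$ say that $g=z-\nu\xi$ is $z$ with each coordinate clipped to $[-\lambda_j,\lambda_j]$, and that $g_j\xi_j=\lambda_j|\xi_j|$. Comparing the objective at $\Phi(y^{(1)})$ and at $\theta^*+\xi$ gives
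\[
\tfrac12\|Ah\|^2+\tfrac\nu2\|h\|^2\le\nu\ip dh+\sum_j\big\{g_jh_j+\lambda_j|\theta_j^*+\xi_j|-\lambda_j|\theta_j^*+\xi_j+h_j|\big\}.
\]
For $j\in S$, the summand is at most $(|z_j|+\lambda_j)|h_j|$. For $j\notin S$, it equals $g_j(\xi_j+h_j)-\lambda_j|\xi_j+h_j|\le0$. If also $j\notin W$, then $\xi_j=0$ and it is at most $-0.95\lambda_j|h_j|$.

Set $\eta^2=\EE\|Ah\|^2+\nu\EE\|h\|^2$ and $h'=\EE(h-h_W)$. Taking expectations and using the Jensen and Cauchy--Schwarz inequalities,
\[
\tfrac12\eta^2+0.95\lambda\Omega(h'_{S^c})\le\eta\big(\sqrt\nu\|d\|+\varsigma\sqrt{k/\nu}\big)+\lambda\EE\Omega(h_S).
\]
Since $\operatorname{Var}h_j\le\varsigma^2/\nu$, we have $\EE\Omega(h_S)\le\Omega(h'_S)+\varsigma\sqrt{2k/\nu}$. By \eqref{Wprob} and Cauchy--Schwarz in each coordinate, $\|\EE h_{W\cap\I_a}\|^2\le\eta^2/\Lambda_a$. It follows that $\|b-h'\|\le2\eta$ and $\|Ah'\|\le3\eta$.

Now apply Lemma \ref{lem:cone} to $h'$. With $Q=\sqrt\kappa\lambda+\sqrt\nu\|d\|$, and using $\varsigma\sqrt{k/\nu}\le\lambda/120$, we obtain
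\[
\tfrac12\eta^2+0.1\lambda\Omega(h'_{S^c})\le16\eta Q+Q^2.
\]
So $\eta\lesssim Q$ and $\Omega(h'_{S^c})\lesssim Q^2/\lambda$. By Lemma \ref{lem:cone} again, $\|b\|\lesssim Q^2/\lambda$.

Finally, average over $\theta^0$. Lemma \ref{lem:pilot} and the choice of $\lambda$ give $\EE Q^4\lesssim\kappa^2\lambda^4$. Hence $\EE\|b\|^2\lesssim\kappa^2\lambda^2\lesssim\alpha^2P+\kappa^5\alpha^{-4}J$. \qed

\paragraph{Proof of Lemma \ref{lem:group}}
We have $M\ge64$ and $\max(\|G\|,L)\le M$. Also $\sum_jG_{ij}^2\le M$, so the graph has degree at most $M^{55}$. The matrix $\Gamma$ is the difference of two positive semidefinite matrices of norm at most $M$, so $\|\Gamma\|\le M$.

\emph{Near orthogonality.} Each index removed in a round has $\Delta_{ii}\le2M^{-3}$. So the columns of $\Gamma$ removed in one round form a matrix of squared norm at most $2M^{-3}$. There are at most $\lceil\log_2(N/k)\rceil\le2L$ rounds. All removed columns together therefore have norm at most $2/M$.

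Every index of $T$ outside the merged group has been removed. Thus $K-D$ is the sum of a submatrix of these columns and the transpose of another such submatrix, both padded with zeros. Hence $\|K-D\|\le4/M\le\alpha\nu$.

\emph{The false positives.} From now on, condition on $\theta^0$. Let $S^+=S\cup\{j:|b_j|>\omega\tau\}$ and $k^+=|S^+|$, so that $k\le k^+\le k+\|b\|^2$. Then
\[
T_m\subset S^+\cup W_m,\qquad W_m=\{j:|\zeta_j^{(m)}|>\tau\}.
\]
Put $\varpi=M^{-112}\ge2e^{-(\tau-1)^2/2}$. For a fixed set $U$, a fixed vector $a\ge0$, and $x>0$,
\begin{equation}\label{spread}
\PP(U\subset W_m)\le\varpi^{|U|},\qquad \PP\Big(\sum_{j\in W_m}a_j>\varpi\|a\|_1+\|a\|\sqrt{2x}\Big)\le e^{-x}.
\end{equation}
For the first bound, apply concentration to each of the $2^{|U|}$ sums $\sum_{j\in U}\pm\zeta_j^{(m)}$. For the second, apply it to $\sum_ja_j\min\{1,(|\zeta_j^{(m)}|-\tau+1)_+\}$, which is $\|a\|$-Lipschitz with mean at most $\varpi\|a\|_1$.

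\emph{The first screen leaves few heavy indices.} At most $2M^{26}k^+$ indices $i$ have $\sum_{j\in S^+}G_{ij}^2>M^{-25}/2$. For fixed $i$, let $a_j=G_{ij}^21\{|G_{ij}|\le M^{-27}\}$. Then $\|a\|_1\le M$ and $\|a\|^2\le M^{-53}$. By \eqref{spread} with $x=L$, we have $\sum_{j\in W_1}a_j\le2M^{-26}\le M^{-25}/2$ except with probability $e^{-L}$. All entries of $\Gamma$ are at most $M^{-27}$ in magnitude, and $Ne^{-L}\le k$. Hence
\begin{equation}\label{heavy}
\EE|\mathcal H|\le2M^{26}k^++k.
\end{equation}

\emph{The second screen makes $U^*$ small.} Condition also on $T_1$. Fix an integer $l\in[k,N]$ and let $u=lM^{15}$. Let $\mathcal N_l$ consist of the vectors of norm at most $2M\sqrt u$ that have the form $(u/l)\sum_{t=1}^lv_t$, where each $v_t$ is zero or $\pm\Gamma_i$ with $i\in T_1\setminus\mathcal H$. Then
\[
|\mathcal N_l|\le\binom{2N+l}{l}\le e^{3lL}.
\]
Let $q$ have entries in $\{0,\pm1\}$ and be supported on at most $u$ indices of $T_1\setminus\mathcal H$. Following Maurey's sampling argument, let each $v_t$ independently equal $q_i\Gamma_i$ with probability $1/u$ for each $i$ in the support, and zero otherwise. Then $(u/l)\sum_tv_t$ has mean $\Gamma q$ and total variance at most $u^2M^{-25}/l=uM^{-10}$. So some $v\in\mathcal N_l$ has $\|\Gamma q-v\|\le M^{-5}\sqrt u$.

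Define $a_i(v)=|(\Gamma v)_i|\,1\{|(\Gamma v)_i|>M^{-4}\}$. Then
\[
\|\Gamma q\|^2\le\ip q{\Gamma v}+M^{-4}u\le2M^{-4}u+\sum_{i:\,q_i\ne0}a_i(v).
\]
Here $\|a(v)\|\le2M^2\sqrt u$ and $\|a(v)\|_1\le4M^8u$. Apply \eqref{spread} to $W_2$ with $x=4lL\le4uM^{-14}$, for all $l$ and all $v\in\mathcal N_l$. The total failure probability is at most $\sum_{l\ge k}e^{-lL}\le1/N$, since $kL\ge\log(eN)$. Outside this event, $\sum_{i\in W_2}a_i(v)\le M^{-4}u$. So $\|\Gamma q\|^2\le3M^{-4}u$ for every such $q$ supported in $W_2$.

Now let $U\subset(T_1\cap T_2)\setminus\mathcal H$ have $|U|\ge M^{15}k^+$. Take $l=\lceil|U|/M^{15}\rceil$, so that $|U|\le u\le2|U|$. Split a sign vector $q$ on $U$ into its parts on $U\setminus S^+\subset W_2$ and on $U\cap S^+$. This gives
\[
\|\Gamma_Uq\|^2\le12M^{-4}|U|+2M^2k^+\le13M^{-4}|U|.
\]
The Pietsch factorization theorem \citep[Theorems 2.2 and 3.1]{Tropp} states that for any real matrix $E$, there is a diagonal $\Delta\succeq E^TE$ with $\operatorname{tr}\Delta\le(\pi/2)\max_{\|q\|_\infty\le1}\|Eq\|^2$. The maximum is attained at a sign vector. So the trace found in Step 3 is at most $22M^{-4}|U|\le M^{-3}|U|$, and the loop cannot stop at $U$. Consequently
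\begin{equation}\label{left}
\EE|U^*|\le M^{15}k^++1.
\end{equation}

\emph{The third screen removes the powers of $M$.} Let $F=S^+\cup\mathcal H\cup U^*$. By \eqref{heavy} and \eqref{left}, $\EE|F|\le M^{27}k^+$. Let $F'$ be the union of the components of $W_1$ that have at least $M$ vertices. A connected set of size $M$ containing a given vertex can be encoded by a walk of length less than $2M$, so there are at most $M^{110M}$ such sets. By \eqref{spread}, $\EE|F'|\le N(M^{110}\varpi)^M\le k$.

Let $V$ be the union of the components of $T_1$ that meet $F$. From any vertex of $V\setminus F$, a shortest path to $F$ inside $T_1$ stays in $W_1$ until its last step. So the vertex lies in $F'$, or in a component of $W_1$ of size less than $M$ that contains a neighbor of $F$. Hence
\[
|V|\le(1+M^{56})|F|+|F'|,\qquad \EE|V|\le M^{84}k^+.
\]
Every group meeting $S$ lies in $V\cap T_3$, and $W_3$ is independent of $V$. Therefore $\EE Z\le k^++\varpi\EE|V|\le2k^+$. Averaging over $\theta^0$ finishes the proof. \qed

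\subsection{Proofs of Corollaries \ref{cor:dense} and \ref{cor:adapt}}

For Corollary \ref{cor:dense}, let the columns of $V$ be an orthonormal basis of the range of $I-H$. The model $V^Ty=V^T\gamma^*+V^T\epsilon$ is an $o$-sparse regression without outliers. It satisfies \eqref{cond} with $\rho=\Lambda=1$ and $N=n$. Let $\hat\gamma$ be the estimate from Theorem \ref{thm:main}, and put $\hat\mu=Hy+(I-H)\hat\gamma$. Its risk is $r+\EE\|V^T(\hat\gamma-\gamma^*)\|^2$, which gives the upper bound.

For the lower bound, note that $H\mu^*$ ranges freely over an $r$-dimensional space for each $\gamma^*$. Give $\gamma^*$ the prior from the proof of Theorem \ref{thm:lower}. Independently, give $H\mu^*$ an isotropic Gaussian prior whose variance tends to infinity. The two Bayes risks add, and the second tends to $r$.

For Corollary \ref{cor:adapt}, split $y$ into independent copies $y',y''$ with variances $1/(1-\alpha)$ and $1/\alpha$. From $y'$, compute the estimate $\hat\mu_m$ for every pair $m=(s,o)$, with $\hat\mu_{(0,0)}=0$. Write $|m|=s+o$, and let $\hat m$ minimize $\|y''-\hat\mu_m\|^2+16\alpha^{-2}|m|$.

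Fix a pair $m^*$ at which \eqref{model} and \eqref{cond} hold, and let $e_m=\|\hat\mu_m-\mu^*\|^2$. Given $y'$, there are standard normal variables $g_m$ such that
\[
2\ip{y''-\mu^*}{\hat\mu_m-\hat\mu_{m^*}}=2\alpha^{-1/2}g_m\|\hat\mu_m-\hat\mu_{m^*}\|\le\tfrac\alpha2(e_m+e_{m^*})+4\alpha^{-2}g_m^2.
\]
The definition of $\hat m$ then gives
\[
(1-\tfrac\alpha2)e_{\hat m}\le(1+\tfrac\alpha2)e_{m^*}+16\alpha^{-2}|m^*|+4\alpha^{-2}\sum_m(g_m^2-4|m|)_+.
\]
The last sum has mean at most $\sum_m2e^{-2|m|}\le C$. Since $|m^*|\le R$, the claim follows from Theorem \ref{thm:main}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Let $m_a=\lfloor|\I_a|/k_a\rfloor$. Call part $a$ active if $\log m_a\ge16\alpha^{-2}\log(4\Lambda_a\kappa/\alpha)$. In each active part, choose $k_a$ disjoint cells of $m_a$ indices, and put $t_a^2=2(1-\alpha)\log m_a$. Independently in each cell, pick a uniform index $j$ and a uniform sign, and set $\theta_j=\pm t_a/\|A_j\|$. All other coordinates are zero. By symmetry of the signs, the Bayes risk is
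\begin{equation}\label{bayes}
\EE\|A\theta\|^2-\EE\|A\,\EE(\theta\mid y)\|^2\ge\sum_{a\ \rm active}\big\{k_at_a^2-2\Lambda_a\EE\|\EE(\theta_{\I_a}\mid y)\|^2\big\}.
\end{equation}

Fix a cell $B$ in part $a$, and reveal $\theta_{B^c}$. This leaves $2m_a$ equally likely hypotheses. Let $\pi_i$ be their posterior probabilities and $i^*$ the true one. Jensen's inequality gives
\[
\EE\|\EE(\theta_B\mid y)\|^2\le\kappa t_a^2\,\EE\sum_i\pi_i^2=\kappa t_a^2\,\EE\pi_{i^*}.
\]
Let $\ell_i$ be the likelihood ratios against $\theta_B=0$, and let $\bar\ell$ be their average. Then $\pi_{i^*}=\ell_{i^*}/(2m_a\bar\ell)$, $\EE(1/\bar\ell)=1$, and $\log\ell_{i^*}\sim N(t_a^2/2,t_a^2)$. Hence
\[
\EE\pi_{i^*}\le\PP\big(\ell_{i^*}>m_a^{1-\alpha/2}\big)+m_a^{-\alpha/2}\le2m_a^{-\alpha^2/16}\le\frac{\alpha}{2\Lambda_a\kappa}.
\]
So each active part contributes at least $2(1-\alpha)^2k_a\log m_a$ to \eqref{bayes}. Finally, $\log m_a\ge\log(e|\I_a|/k_a)-2$, and the inactive parts account for at most $C\alpha^{-2}\log(\kappa/\alpha)J$ of $P$. Since $J\lesssim R$, the theorem follows. \qed

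\subsection{Proof of Theorem \ref{thm:lowdeg}}

Let $q=(1+\vartheta)/2$, $\mathcal E=qs\log(p/n)/8$ and $a^2=q\mathcal E/n$. Note that $\mathcal E\to\infty$ and $\mathcal E/n\to0$. Under $\PP_n$, draw $v$ uniformly among the vectors with exactly $s$ nonzero entries, each $\pm s^{-1/2}$. The rows of $X$ are independent $N(0,\Sigma)$ with $\Sigma=I-(1-1/q)vv^T$, and $y=aXv+\epsilon$. Under $\mathbb Q_n$, $X$ has independent standard normal entries, and $y\sim N(0,(1+\mathcal E/n)I)$ is independent of $X$.

(i) Standardize the response. Given $v$, one sample is Gaussian with covariance $I+E_v$, where
\[
E_v=-(1-1/q)vv^T+c(ve_0^T+e_0v^T),\qquad c^2\le a^2/q^2=\frac{s\log(p/n)}{8n},
\]
and $e_0$ is the response direction. For large $n$ we have $\|E_v\|<1$, so the one-sample likelihood ratio $\ell_v$ is square integrable. With $t=\ip v{v'}$, a Gaussian integral gives
\[
\EE_{\mathbb Q_n}\ell_v\ell_{v'}=\det(I-E_vE_{v'})^{-1/2}=\{(1-c^2t)^2-(1-1/q)^2t^2\}^{-1/2}=:F(t).
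\]
Expand $\ell_v$ in Hermite polynomials of $x^Tv$, with coefficients depending on the response. The degree-$m$ terms contribute a nonnegative multiple of $t^m$ to $F$.

Let $d=\lfloor s^2/n\rfloor$, and let $F_d$ be the degree-$d$ Taylor polynomial of $F^n$. Project $d\PP_n/d\mathbb Q_n$ onto the functions of degree at most $d$ in $X$. By the expansion, the squared norm of this projection is $\EE F_d(\ip v{v'})$, for independent $v,v'$.

The two supports share $j$ indices with probability at most $(s^2/p)^j$, and then $|t|\le j/s$. For $j\le d$ and large $n$,
\[
F_d(j/s)\le F(j/s)^n\le\exp\{n(2c^2j/s+j^2/s^2)\}\le\{e(p/n)^{1/4}\}^j.
\]
For $j>d$, we have $F_d(j/s)\le(j/d)^dF_d(d/s)\le\{e^2(p/n)^{1/4}\}^j$. The squared norm is therefore at most
\[
\sum_{j\ge0}\big\{e^2(s^2/p)(p/n)^{1/4}\big\}^j=1+O(n^{-\chi/4}).
\]
Cauchy--Schwarz proves (i).

(ii) We have $s\log p/n\to0$. Apply the standard bounds on the singular values of Gaussian matrices, with a union bound over supports. With $\PP_n$-probability tending to one, $\|X\|^2\le1.2p$ and
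\[
0.8n\,\beta^T\Sigma\beta\le\|X\beta\|^2\le1.2n\,\beta^T\Sigma\beta\qquad\text{whenever }\|\beta\|_0\le(1+\vartheta)s.
\]
On this event, \eqref{cond} holds with $\rho=1.2n$ and $\Lambda\le p/n$.

Draw $z\sim N(0,I)$ and let $y_\pm=y\pm z$. Run the estimator on $y_+$ with $\sigma^2=2$. Decide in favor of $\PP_n$ if $\ip{\hat\mu}{y_-}>\sqrt{\mathcal E}\,\|\hat\mu\|/2$.

Under $\PP_n$, the copies $y_\pm$ are independent given $(X,v)$, and $\|\mu^*\|^2/\mathcal E\to1$ in probability. On the event above, the risk is at most $3.2\times10^{-4}\mathcal E$. By Markov's inequality, $\|\hat\mu-\mu^*\|\le\|\mu^*\|/2$ with probability at least $0.99$ for large $n$. In that case $\ip{\hat\mu}{\mu^*}\ge(\sqrt3/2)\|\hat\mu\|\|\mu^*\|$. The noise in $y_-$ adds only an $N(0,2)$ variable to $\ip{\hat\mu}{y_-}/\|\hat\mu\|$. So the limiting error probability is at most $0.01$.

Under $\mathbb Q_n$, we have $y_-=c'y_++w$, where $0\le c'\le\mathcal E/n$ and $w$ is an independent isotropic Gaussian vector with bounded coordinate variance. Therefore $\ip{\hat\mu}{y_-}\le\|\hat\mu\|\cdot O_{\PP}(\mathcal E/\sqrt n+1)$. Since $\mathcal E/\sqrt n+1\ll\sqrt{\mathcal E}$, the error probability tends to zero. \qed

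\end{document}
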